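# Sublinear Width Suffices: Tangent Kernel Approximation and Minimax Rates for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a deep network must be for gradient descent to attain the minimax rate of its Neural Tangent Kernel (NTK). For smooth activations and any fixed depth, we show that the unit balls of the finite-width and infinite-width tangent kernel spaces are within Hausdorff distance $\tilde O(M^{-1/2})$ in $L^2$, where $M$ is the width. This holds for every input distribution and in every dimension. We deduce that gradient descent on all layers attains the rate $n^{-2r/(2r+b)}$ at the sublinear width $\tilde O(n^{2r/(2r+b)})$, under source and capacity conditions with exponents $r\ge1/2$ and $b$. In the capacity-independent case we prove a matching lower bound on the width for symmetrically initialized networks in the kernel regime. The kernel bound also shows that the tangent Gram matrix of arbitrary data spectrally approximates its limit at width $\tilde O(n/\lambda_0)$, where $\lambda_0$ is the smallest limiting eigenvalue.

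## 1 Introduction

A very wide network trained by gradient descent (GD) behaves like a kernel method with the NTK (Jacot et al., 2018). Early-stopped kernel GD is minimax optimal under source and capacity conditions (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; Lin et al., 2020). Sufficiently wide networks therefore inherit optimal rates. How much this explains depends on the width that is needed.

For one hidden layer, the tangent kernel is an average of independent terms, so the theory of random features applies (Rudi and Rosasco, 2017). Nitanda and Suzuki (2021) obtained optimal rates for averaged stochastic GD at large width. Nguyen and Mücke (2024, 2026) reached width $\tilde O(n^{2r/(2r+b)})$ for shallow networks and neural operators, up to a factor polynomial in the input dimension of a neuron.

For deep networks the corresponding question has remained open. Zhou et al. (2026) proved minimax rates for smooth deep networks under a polynomial width requirement. They point out that the shallow approach would need a bound on the effective dimension of the finite-width tangent kernel, whose features are dependent across layers. Their proof avoids this quantity by passing to the limiting kernel.

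Known concentration results do not close the gap. They control the entries of the deep kernel to accuracy $M^{-1/2}$ at best (Daniely et al., 2016; Du et al., 2019; Arora et al., 2019). Resolving the spectrum down to a level $\lambda$ then takes $M\gtrsim\lambda^{-2}$, whereas independent random features need only about $\lambda^{-1}$. In the basic case $\lambda=n^{-1/2}$, this is the difference between width $n$ and width $\sqrt n$.

**Contribution.** We show that deep tangent kernels also need only $M\approx\lambda^{-1}$ (Theorem 1). The proof measures the error by a distance that is stable under sums, products and the layer map. It propagates Jacobians forward, which makes each layer conditionally an average of independent kernels.

This bound transfers both the source condition and the effective dimension to finite width. Together with a uniform bound on the interaction between label noise and the curvature of the network, it gives minimax rates at sublinear width, independently of the input dimension (Theorem 2). To our knowledge, no earlier result of this kind allows $M<n$ with more than one hidden layer. Theorem 3 provides the lower bound.

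*Table 1: Width for excess risk $O(n^{-1/2})$ when the target lies in the tangent kernel space, up to logarithms.*

| Reference | Hidden layers | Width |
|---|---|---|
| Nguyen and Mücke (2024, 2026) | one | $\mathrm{poly}(d)\sqrt n$ suffices |
| Zhou et al. (2026) | any fixed number | a polynomial in $n$ suffices |
| Theorem 2 | any fixed number | $\sqrt n$ suffices |
| Theorem 3 | any fixed number, first layer shared | $\sqrt n$ is necessary in the kernel regime |

Section 2 describes the networks and their kernels. Section 3 states and discusses the results, and Section 4 concludes. Appendix A lists the known inequalities that we use, and Appendix B contains the proofs.

**Notation.** The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm of an operator. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $\|\cdot\|_n$ for its empirical version. The subscript HS marks Hilbert–Schmidt norms and inner products, $\odot$ is the entrywise product, and $A+\mu$ means $A+\mu I$.

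## 2 Mathematical Framework

We observe $n$ independent pairs $(x_j,y_j)$ from a distribution $\rho$ on $\mathbb S^{d-1}\times[-1,1]$. Its input marginal is $\nu$ and its regression function is $f_\rho$. The excess squared risk of a predictor $F$ is $\|F-f_\rho\|_\nu^2$.

### 2.1 Deep Networks and Gradient Descent

**Architecture.** A network with $L$ hidden layers of width $M$ is given by
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=M^{-1/2}\sigma(z^l),\qquad f(x)=\langle a,h^L\rangle .$$
All entries of $W^1,\dots,W^L$ and $a$ are initialized as independent standard Gaussians.

**Symmetric initialization.** To start from the zero function, we train
$$F_\theta=\tfrac1{\sqrt2}\,(f^+-f^-).$$
Here $f^\pm$ are two identically initialized copies of $f$ that share the matrices $W^1,\dots,W^s$, for a fixed $s\in\{0,\dots,L\}$. The vector $\theta$ lists all parameters, each shared matrix once.

The case $s=0$ is the antisymmetric initialization of Zhang et al. (2020). The case $s=L-1$ is an ordinary fully connected network whose last hidden layer starts in pairs with opposite output weights, as in the shallow literature.

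**Training.** All parameters, shared or not, follow
$$\theta_{t+1}=\theta_t-\frac\alpha n\sum_{j=1}^n\big(F_{\theta_t}(x_j)-y_j\big)\nabla F_{\theta_t}(x_j).$$

### 2.2 Tangent Kernels and Their Distance

**Kernels.** The finite-width tangent kernel is $K_M(x,x')=\langle\nabla F_{\theta_0}(x),\nabla F_{\theta_0}(x')\rangle$. It equals the tangent kernel of $f$ with respect to $(W^{s+1},\dots,W^L,a)$.

For a kernel $A$ and a function $\psi$, let $\Gamma_\psi A(x,x')=\mathbb E\,\psi(Z(x))\psi(Z(x'))$, where $Z$ is a centered Gaussian process with covariance $A$. Starting from $Q^0=\Theta^0=\langle x,x'\rangle$, set
$$Q^l=\Gamma_\sigma Q^{l-1},\qquad \Theta^l=Q^l+\mathbf 1_{\{l>s\}}\,(\Gamma_{\sigma'}Q^{l-1})\,\Theta^{l-1},\qquad K=\Theta^L .$$
For $s=0$, the kernels $K_M$ and $K$ are the usual empirical and limiting NTK of $f$. We write $\mathcal L$ for the integral operator of $K$ on $L^2(\nu)$.

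**Distance.** For positive operators $A,B$ define
$$\operatorname{dist}(A,B)=\sup_{\|u\|\le1}\Big|\,\|A^{1/2}u\|-\|B^{1/2}u\|\,\Big| .$$
For kernels, $\operatorname{dist}_\nu$ is the distance between their integral operators on $L^2(\nu)$. The map $u\mapsto\|\mathcal L^{1/2}u\|$ is the support function of the unit ball of the reproducing kernel Hilbert space (RKHS). Hence $\operatorname{dist}_\nu$ is the Hausdorff distance in $L^2(\nu)$ between the two unit balls.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 1 (Activation).** The function $\sigma\in C^3(\mathbb R)$ is not constant, and $\sigma',\sigma'',\sigma'''$ are bounded.

This covers tanh, sigmoid, erf, softplus, GELU and SiLU. It is the only assumption needed for the kernel bound.

**Theorem 1.** *Under Assumption 1 there is a constant $C=C(\sigma,L)$ with the following property. For every $d$, every probability measure $\nu$ on $\mathbb S^{d-1}$, every $\delta\in(0,1)$ and every $M\ge C\log(2/\delta)$, with probability at least $1-\delta$,*
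$$\operatorname{dist}_\nu(K_M,K)\le\frac{C\log(2M/\delta)}{\sqrt M}.$$

If $\nu$ is uniform on $n$ points, the integral operators are the Gram matrices divided by $n$. This immediately gives the next statement.

**Corollary 1.** *Let $\mathbf K_M,\mathbf K$ be the Gram matrices of any $n$ fixed inputs, and let $\lambda_0=\lambda_{\min}(\mathbf K)$, $\mu\in[0,n]$ and $\epsilon\in(0,1)$. If*
$$M\ge \frac{Cn\log^2(2M/\delta)}{\epsilon^2(\lambda_0+\mu)},$$
*then with probability at least $1-\delta$,*
$$(1-\epsilon)^2(\mathbf K+\mu)\preceq\mathbf K_M+\mu\preceq(1+\epsilon)^2(\mathbf K+\mu).$$

Learning rates require the two usual conditions. Both concern only the limiting kernel.

**Assumption 2 (Source condition).** For some $r\ge1/2$ and $R>0$, we have $f_\rho=\mathcal L^r\varphi$ with $\|\varphi\|_\nu\le R$.

**Assumption 3 (Effective dimension).** For some $c_b>0$ and $b\in[0,1]$ with $2r+b>1$,
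$$\mathcal N(\lambda):=\operatorname{tr}\big(\mathcal L(\mathcal L+\lambda)^{-1}\big)\le c_b\lambda^{-b}\qquad\text{for all }\lambda>0 .$$

The case $r=1/2$ says that $f_\rho$ lies in the RKHS of $K$. Assumption 3 always holds with $b=1$ and $c_b=K(x,x)$.

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $0<\alpha\le\alpha_0(\sigma,L)$ and put $T=\lceil\alpha^{-1}n^{1/(2r+b)}\rceil$. There is a constant $C=C(\sigma,L,\alpha,r,b,R,c_b)$ with the following property. If $\delta\in(0,1)$, $n\ge C\log^C(e/\delta)$ and*
$$M\ge C\,n^{\frac1{2r+b}}\log^C(nM/\delta),$$
*then with probability at least $1-\delta$ we have $\max_{t\le T}\|\theta_t-\theta_0\|\le C\log(2/\delta)$ and*
$$\|F_{\theta_T}-f_\rho\|_\nu\le C\,n^{-\frac r{2r+b}}\log\frac2\delta+\frac{C\log^C(nM/\delta)}{\sqrt M}.$$
*In particular, width $n^{2r/(2r+b)}\operatorname{polylog}(n/\delta)$ suffices for the minimax rate, in every dimension $d$.*

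The second term is of the right order, even with unlimited data.

**Theorem 3.** *Let Assumption 1 hold, and let $s\ge1$, $r\ge1/2$ and $R>0$. For every $d\ge38$ there is a distribution $\rho$ that satisfies Assumptions 2 and 3 with $b=1$ and $c_b=K(x,x)$, and has the following property. For every $M\le d/38$, with probability at least $1-2e^{-M/2}$,*
$$\inf\Big\{\|F_\theta-f_\rho\|_\nu:\ \|W^1-W^1_0\|\le\sqrt M\Big\}\ge\frac c{\sqrt M}.$$
*Here $c=c(\sigma,L,r,R)>0$, and all parameters other than $W^1$ are unrestricted.*

### 3.2 Discussion

**Discussion of Theorems 2 and 3.** For $b=1$ and $s\ge1$, the two theorems identify the critical width as $n^{2r/(2r+1)}$, up to logarithms. The lower bound applies to every method that moves the first layer by at most $\sqrt M$, which is far more than GD moves it in Theorem 2. Thus depth does not change the critical exponent in this regime, although each inner layer has $M^2$ weights.

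**Comparison with prior work.** We follow Rudi and Rosasco (2017) and Nguyen and Mücke (2026) in moving both assumptions to the random kernel and analyzing the estimator in its RKHS. The latter paper allows each draw to contribute a sum of features, and Lemma 5 is a variant of its concentration bound. Both papers require independent draws. Proposition 2 supplies the effective dimension bound that Zhou et al. (2026) identify as missing for deep networks.

Entrywise concentration gives Corollary 1 only at width of order $n^2/\lambda_0^2$ (Du et al., 2019). Smaller widths were known to give a positive smallest eigenvalue, either in terms of the first-layer kernel (Banerjee et al., 2023) or for suitably random data (Bombari et al., 2022). Corollary 1 compares the whole matrix with the deep NTK itself.

Layerwise comparisons of square roots appear in Basteri and Trevisan (2024), and recursive spectral approximation of product kernels appears in Ahle et al. (2020). Our distance is the quantity bounded in matrix deviation inequalities (Liaw et al., 2017).

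**Scope.** The constants, including the exponent of the logarithm in Theorem 2, grow with the depth. ReLU is not covered. We do not claim that the width is optimal for $b<1$ or for $s=0$. Theorem 3 as stated fails for $s=0$: with the identity activation, a small change of one copy's first layer fits any admissible target exactly.

## 4 Conclusion

Smooth deep networks approximate their tangent kernel space as accurately as $M$ independent random features do. Consequently, gradient descent is minimax optimal at a width that is sublinear in the sample size and free of the input dimension. Without a capacity assumption, this width is optimal for the symmetric networks of Theorem 3. Natural next questions are the ReLU case, misspecified targets, and the exact threshold for $b<1$.

## A Additional Material

We use the following known facts. In this section $C$ is a universal constant.

**(F1) Operator Bernstein inequality** (Minsker, 2017). Let $X_1,\dots,X_N$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose that $\|X_1\|\le B$, $\|\mathbb EX_1^2\|\le v$ and $\operatorname{tr}\mathbb EX_1^2\le Dv$ with $D\ge1$. Put $t=\log(2D/\delta)$. With probability at least $1-\delta$,
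$$\Big\|\frac1N\sum_iX_i\Big\|\le C\Big(\frac{Bt}N+\sqrt{\frac{vt}N}\Big).$$

**(F2) Matrix series** (Tropp, 2012). Let the matrices $B_i$ have at most $D$ rows and columns. Let the $\gamma_i$ be independent, and either standard Gaussian or centered and bounded by $2$. For $p\ge1$,
$$\Big(\mathbb E\Big\|\sum_i\gamma_iB_i\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log 2D}\,\max\Big\{\Big\|\sum_iB_iB_i^*\Big\|,\Big\|\sum_iB_i^*B_i\Big\|\Big\}^{1/2}.$$

**(F3) Vector concentration** (Pinelis, 1994). Consider $n$ independent centered Hilbert space vectors of norm at most $B$. With probability at least $1-\delta$, their mean has norm at most $B\sqrt{2\log(2/\delta)/n}$. If their second moments are at most $v$, the bound may be replaced by $C\log(2/\delta)(B/n+\sqrt{v/n})$.

**(F4) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $|\cdot|$ on $\mathbb R^P$, the Euclidean unit ball has an $\epsilon$-net of log-cardinality at most $C(\mathbb E|\gamma|/\epsilon)^2$, where $\gamma\sim N(0,I)$.

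**(F5) Gaussian concentration** (Davidson and Szarek, 2001). A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For a standard Gaussian $k\times N$ matrix with $k\le N$, each of the bounds $s_{\max}\le\sqrt N+\sqrt k+t$ and $s_{\min}\ge\sqrt N-\sqrt k-t$ on the singular values fails with probability at most $e^{-t^2/2}$.

**(F6) Operator powers** (see Blanchard and Mücke, 2018). For positive $A,B$ and $\gamma\in[0,1]$, we have $\|A^\gamma B^\gamma\|\le\|AB\|^\gamma$. For $\gamma\ge1$ and $\|A\|,\|B\|\le\kappa^2$, we have $\|A^\gamma-B^\gamma\|\le C_{\kappa,\gamma}\|A-B\|$.

## B Proofs

**Notation.** Constants $C$ may change between occurrences, and depend only on the quantities listed in the theorem being proved. In the proof of Theorem 2 we put
$$\ell=\log(nM/\delta),\qquad\lambda=(\alpha T)^{-1}\asymp n^{-1/(2r+b)},\qquad\mathbb B=\{w:\|w\|\le\ell^2\}.$$
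There, $\Lambda$ denotes any quantity of the form $C\ell^C$. By the width assumption, each of the finitely many quantities $\Lambda/\sqrt M$ below is at most $\sqrt\lambda$. Each proof intersects a bounded number of events of probability at least $1-\delta$, and we rescale $\delta$ at the end.

### B.1 Proof Organization and Error Decomposition

Let $w_t=\theta_t-\theta_0$. In Sections B.3 and B.4 we define a linear model $S$ and its GD iterates $v_t$. The error splits as
$$\|F_{\theta_T}-f_\rho\|_\nu\le\|Sv_T-f_\rho\|_\nu+\|S(w_T-v_T)\|_\nu+\|F_{\theta_T}-Sw_T\|_\nu .\tag{1}$$
Section B.2 proves Theorem 1, and Section B.3 uses it to transfer the assumptions to finite width. Sections B.4–B.6 bound the three terms in (1). Section B.7 proves Theorem 3. The auxiliary lemmas are collected in Sections B.8 and B.9.

### B.2 Bounding the Kernel Error

*Proof of Theorem 1.* Here $\eta$ denotes any quantity of the form $C\log(2M/\delta)/\sqrt M$. Let $D^l(x)$ be the Jacobian of $h^l(x)$ with respect to $(W^{s+1},\dots,W^l)$, with $D^l=0$ for $l\le s$. Define
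$$Q^l_M(x,x')=\langle h^l(x),h^l(x')\rangle,\qquad\Theta^l_M(x,x')=Q^l_M(x,x')+\langle D^l(x),D^l(x')\rangle_{HS}.$$
The numbers $q_l=Q^l(x,x)$ are positive and do not depend on $x$.

**Step 1: A priori bounds.** Put $\chi(x)=1+\|W^1x\|/\sqrt M$. The norm $\|\chi\|_{L^4(\nu)}$ has mean at most $1+3^{1/4}$ and is $M^{-1/2}$-Lipschitz in $W^1$. By (F5), outside probability $(L+1)e^{-M/2}$,
$$\|\chi\|_{L^4(\nu)}\le4,\qquad\|W^l\|\le3\sqrt M\quad(l\ge2),\qquad\|a\|\le2\sqrt M.\tag{2}$$
The chain rule gives $\|D^l\|\le CM^{-1/2}(\|h^{l-1}\|+\|W^lD^{l-1}\|)$. On the event (2), induction therefore yields
$$\|h^l(x)\|\le C\chi(x),\qquad\|D^l(x)\|\le\frac{C\chi(x)}{\sqrt M},\qquad\|\nabla F_{\theta_0}(x)\|\le C\chi(x).\tag{3}$$
The first two bounds use only the conditions on $W^1,\dots,W^l$.

We now show by induction on $l$ that, with probability at least $1-C\delta$,
$$\big\|\,\|h^l\|-\sqrt{q_l}\,\big\|_\nu\le\eta,\qquad\operatorname{dist}_\nu(Q_M^l,Q^l)\le\eta,\qquad\operatorname{dist}_\nu(\Theta_M^l,\Theta^l)\le\eta.\tag{4}$$
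This is trivial for $l=0$. Condition on the first $l-1$ layers, assuming the preceding bounds for them. Write $h=h^{l-1}$ and $D=D^{l-1}$.

**Step 2: Norms.** The function $m(t)=(\mathbb E\sigma(tZ)^2)^{1/2}$, with $Z\sim N(0,1)$, is Lipschitz and maps $\sqrt{q_{l-1}}$ to $\sqrt{q_l}$. The variable $Y=\|h^l(x)\|$ has second moment $m(\|h(x)\|)^2$. By (F5),
$$\mathbb E\big(Y-\sqrt{\mathbb EY^2}\big)^2\le2\operatorname{Var}Y\le C\|h(x)\|^2/M.$$
So $\big\|\,\|h^l\|-m(\|h\|)\big\|_\nu$ has mean at most $C/\sqrt M$. It is also $C/\sqrt M$-Lipschitz in $W^l$. Applying (F5) again gives the first bound in (4).

**Step 3: Sampling the neurons.** The kernel $Q_M^l$ is the average, over the independent rows $\omega$ of $W^l$, of $\sigma(\omega^\top h(x))\sigma(\omega^\top h(x'))$. For $l>s$, the kernel $\Theta_M^l-Q_M^l$ is the average of the positive semidefinite kernels
$$\sigma'(\omega^\top h(x))\,\sigma'(\omega^\top h(x'))\Big(Q_M^{l-1}(x,x')+\omega^\top D(x)D(x')^\top\omega\Big).\tag{5}$$
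In both cases the integral operator has trace at most $C+C\omega^\top G\omega$, where $G=\int(hh^\top+DD^\top)\,d\nu$. By (3), $\operatorname{tr}G\le C$. Lemma 5 therefore shows that both averages are within distance $\eta$ of their conditional means.

**Step 4: Conditional means.** The mean of $Q_M^l$ is $\Gamma_\sigma Q_M^{l-1}$. By Lemma 2 it is within $\eta$ of $Q^l$. This proves the second bound in (4), and also the third when $l\le s$.

For $l>s$, put $A=D(x)D(x')^\top$ and let $P$ project onto $\operatorname{span}\{h(x),h(x')\}$. The two factors $\sigma'$ in (5) depend only on $P\omega$, and
$$\mathbb E[\omega^\top A\omega\mid P\omega]=\operatorname{tr}A+\omega^\top PAP\omega-\operatorname{tr}(PAP).$$
Hence the mean of (5) differs from $(\Gamma_{\sigma'}Q_M^{l-1})\Theta_M^{l-1}$ by at most $4\|\sigma'\|_\infty^2\|D(x)\|\|D(x')\|$. By (3), this difference has operator norm at most $C/M$. By Lemma 1(i), it contributes at most $C/\sqrt M$ to the distance.

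The diagonals of $\Gamma_{\sigma'}Q_M^{l-1}$ and $\Theta^{l-1}$ are bounded by constants. Lemmas 1(iii) and 2 thus give
$$\operatorname{dist}_\nu\big((\Gamma_{\sigma'}Q_M^{l-1})\Theta_M^{l-1},\ (\Gamma_{\sigma'}Q^{l-1})\Theta^{l-1}\big)\le\eta .$$
Lemma 1(ii) completes the induction.

**Step 5: The output layer.** We have
$$K_M(x,x')=Q_M^L(x,x')+\langle D^L(x)^\top a,\ D^L(x')^\top a\rangle ,$$
and $a$ is independent of $D^L$. Lemma 6, the bound (3) and Lemma 1(ii) give $\operatorname{dist}_\nu(K_M,\Theta_M^L)\le\eta$. Together with (4), this proves the theorem. ∎

### B.3 Transferring the Source and Capacity Conditions

Define the backward vectors of $f$ by
$$g^L=a,\qquad p^l=\sigma'(z^l)\odot g^l,\qquad g^{l-1}=M^{-1/2}(W^l)^\top p^l .$$
Let $\nu_x$ be the equal mixture of $\nu$ and the point mass at $x$. Call an input $x$ *regular* if, at initialization,
$$\chi(x)\le4,\qquad\max_l\big(\|z^l(x)\|_\infty+\|g^l(x)\|_\infty\big)\le C\sqrt\ell,\qquad\operatorname{dist}_{\nu_x}(K_M,K)\le C\ell/\sqrt M .$$
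Let $\mathcal G$ be the set of regular inputs.

**Proposition 1.** *With probability at least $1-\delta$, we have $\nu(\mathcal G^c)\le\delta/(nM^4)$.*

*Proof.* By Fubini's theorem and Markov's inequality, it suffices to show that a fixed $x$ is irregular with probability at most $\delta^2/(nM^4)$. We apply Section B.2 at this confidence level.

Theorem 1 for $\nu_x$ gives the last condition. The bounds (2)–(4) for the point mass at $x$ give $\chi(x)\le4$, $c\le\|h^l\|\le C$ and $\|g^l\|,\|p^l\|\le C\sqrt M$. Given the earlier layers, the entries of $z^l$ are $N(0,\|h^{l-1}\|^2)$, so a union bound controls $\|z^l\|_\infty$. The same holds for $g^L=a$.

For $l<L$, let $P$ project onto $h^l$. Then
$$\|Pg^l\|_\infty\le\|g^l\|\,\|h^l\|_\infty/\|h^l\|\le C\sqrt\ell .$$
The vector $p^{l+1}$ depends on $W^{l+1}$ only through $W^{l+1}P$. Given this matrix and all other layers, the entries of $(I-P)g^l$ are therefore centered Gaussians of variance at most $\|p^{l+1}\|^2/M$. Another union bound finishes the proof. ∎

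From now on we work on the events of (2), Theorem 1 and Proposition 1. Define
$$\Phi(x)=\mathbf 1_{\mathcal G}(x)\nabla F_{\theta_0}(x),\qquad Sw=\langle w,\Phi(\cdot)\rangle,\qquad\mathcal L_M=SS^*,\qquad\Sigma=S^*S .$$
By (3), $\|\Phi(x)\|\le\kappa$ for a constant $\kappa\ge1$, and we set $\alpha_0=\kappa^{-2}$. Hölder's inequality gives
$$\|\Phi-\nabla F_{\theta_0}\|_\nu\le C\nu(\mathcal G^c)^{1/4}\le C/M.\tag{6}$$

**Proposition 2.**

*(i) We have $f_\rho=Sw^*+e$, where $w^*=\Sigma^{r-1/2}\bar w$, $\|\bar w\|\le R$ and $\|e\|_\nu\le\Lambda/\sqrt M$.*

*(ii) We have $\operatorname{tr}\big(\mathcal L_M(\mathcal L_M+\lambda)^{-1}\big)\le C(1+\mathcal N(\lambda))$.*

*Proof.* (i) Theorem 1, the bound (6) and Lemma 1(i) give $\operatorname{dist}(\mathcal L_M,\mathcal L)\le\Lambda/\sqrt M$. By Lemma 3, the function $e=(\mathcal L^r-\mathcal L_M^r)\varphi$ has the stated norm. With the polar decomposition $S=U\Sigma^{1/2}$, take $\bar w=U^*\varphi$.

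(ii) Let $\psi_1,\dots,\psi_k$ be the orthonormal eigenfunctions of $\mathcal L$ with eigenvalues at least $\lambda$. Let $\Pi$ project onto their span, and put $\pi_x=\sum_i\psi_i(x)\psi_i$. Then
$$\int\|\pi_x\|_\nu^2\,d\nu(x)=k\le2\mathcal N(\lambda),\qquad\operatorname{tr}\big((I-\Pi)\mathcal L\big)\le2\lambda\mathcal N(\lambda),$$
and $\|\pi_x\|_\nu^2\le K(x,x)/\lambda$ almost everywhere.

For a feature map $\Psi$, define
$$\mathcal R_\Psi(x)=\Big\|\Psi(x)-\int\pi_x\Psi\,d\nu\Big\| .$$
If $\mathcal L_\Psi$ is the integral operator of its kernel, then $\|\mathcal R_\Psi\|_\nu^2=\operatorname{tr}((I-\Pi)\mathcal L_\Psi)$. As a function of $\Psi$, the norm $\|\mathcal R_\Psi\|_\nu$ is a seminorm bounded by $\|\Psi\|_\nu$.

The functional $u\mapsto u(x)-\int\pi_xu\,d\nu$ has norm at most $\sqrt2(1+\|\pi_x\|_\nu)$ on $L^2(\nu_x)$. Let $\Psi_K$ be a feature map of $K$. For regular $x$, the definition of $\operatorname{dist}_{\nu_x}$ gives
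$$\mathcal R_{\nabla F_{\theta_0}}(x)\le\mathcal R_{\Psi_K}(x)+\frac{C\ell}{\sqrt M}\big(1+\|\pi_x\|_\nu\big).$$
On $\mathcal G^c$, the left side is at most $C\chi(x)+C/\sqrt\lambda$, which contributes at most $C/M$ to its $L^2(\nu)$ norm. Integrating and using (6), we obtain
$$\operatorname{tr}\big((I-\Pi)\mathcal L_M\big)\le4\lambda\mathcal N(\lambda)+C\ell^2(1+k)/M .$$
The trace in (ii) is at most $k+\lambda^{-1}\operatorname{tr}((I-\Pi)\mathcal L_M)$. Since $\ell^2/M\le\lambda$, the claim follows. ∎

### B.4 Bounding the Error of the Linear Model

Let $\hat Sw=(\langle w,\Phi(x_j)\rangle)_{j\le n}$, where $\mathbb R^n$ carries the norm $\|\cdot\|_n$. Put $\hat\Sigma=\hat S^*\hat S$, $\hat\Sigma_\lambda=\hat\Sigma+\lambda$ and $\Sigma_\lambda=\Sigma+\lambda$. Let $\varepsilon_j=y_j-f_\rho(x_j)$, and define
$$v_0=0,\qquad v_{t+1}=v_t-\alpha\hat S^*(\hat Sv_t-y).$$
With $\tau_t=\alpha(t+1)$, maximizing over the spectrum gives
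$$\|\hat\Sigma^\gamma(I-\alpha\hat\Sigma)^t\|\le\tau_t^{-\gamma}\qquad(0\le\gamma\le1).\tag{7}$$

**Proposition 3.** *With probability at least $1-3\delta$ over the sample, $\Sigma_\lambda\preceq4\hat\Sigma_\lambda$ and*
$$\|Sv_T-f_\rho\|_\nu\le C\lambda^r\log(2/\delta)+\Lambda/\sqrt M .$$
*On the same event, for all $t\le T$,*
$$\|v_t\|\le C\log(2/\delta),\qquad\|\hat Sv_t-f_\rho\|_n\le\Lambda\tau_t^{-1/2}.$$

*Proof.* Lemma 5 gives $\operatorname{dist}(\hat\Sigma,\Sigma)\le C\log(2n/\delta)/\sqrt n$. This is at most $\sqrt\lambda$, because $2r+b>1$ and $n$ is large. Lemma 3 then gives $\Sigma_\lambda\preceq4\hat\Sigma_\lambda$.

**Noise.** The function $e$ is bounded by a constant. Applying (F3) to $e(x_j)^2$ gives
$$\|e\|_n\le\|e\|_\nu+C\log(2/\delta)/\sqrt n .$$
By (F3) and Proposition 2(ii),
$$\|\Sigma_\lambda^{-1/2}\hat S^*\varepsilon\|\le C\log(2/\delta)\Big(\frac1{n\sqrt\lambda}+\sqrt{\frac{\lambda^{-b}}n}\Big)\le C\lambda^r\log(2/\delta).$$
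Since $\|\hat\Sigma_\lambda^{-1/2}\hat S^*\|\le1$ and $n^{-1/2}\le C\lambda^r$, it follows that
$$\zeta:=\|e\|_n+\|\hat\Sigma_\lambda^{-1/2}\hat S^*(e+\varepsilon)\|\le C\lambda^r\log(2/\delta)+\Lambda/\sqrt M\le C\sqrt\lambda\log(2/\delta).$$

**Iterates.** Let $\phi_t(u)=\alpha\sum_{k<t}(1-\alpha u)^k$. Then
$$v_t-w^*=-(I-\alpha\hat\Sigma)^tw^*+\phi_t(\hat\Sigma)\hat S^*(e+\varepsilon).$$
For $t\le T$ we have $(u+\lambda)\phi_t(u)\le2$ on the spectrum of $\hat\Sigma$. After applying $\hat\Sigma_\lambda^{1/2}$, the second term therefore has norm at most $2\zeta$. Together with (7) and $\|w^*\|\le C$, this proves the two bounds for $t\le T$.

**Bias.** Since $\|Sv\|_\nu\le2\|\hat\Sigma_\lambda^{1/2}v\|$, it remains to show, with $\gamma=r-1/2$, that
$$\|\hat\Sigma_\lambda^{1/2}(I-\alpha\hat\Sigma)^T\Sigma^\gamma\|\le C\lambda^r .$$
We use the scalar bound $(u+\lambda)^\beta(1-\alpha u)^T\le C_\beta\lambda^\beta$. If $\gamma\le1/2$, then (F6) gives $\|\hat\Sigma_\lambda^{-\gamma}\Sigma^\gamma\|\le2$, and the claim follows. If $\gamma>1/2$, Lemma 3 gives
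$$\|\Sigma^\gamma-\hat\Sigma^\gamma\|\le C\log^2(2n/\delta)/\sqrt n\le\lambda^\gamma,$$
where we used $n^{-1/2}\le C\lambda^{\gamma+1/2}$ and the assumption on $n$. Replacing $\Sigma^\gamma$ by $\hat\Sigma^\gamma$ then proves the claim. ∎

### B.5 Bounding the Linearization Error

Put $E_x(w)=\nabla F_{\theta_0+w}(x)-\nabla F_{\theta_0}(x)$ and $H_x=\nabla^2F_{\theta_0}(x)$. The first bound in the next proposition is the Hessian bound of Liu et al. (2020). It does not suffice here, because noisy residuals stay of order one throughout training. The second bound shows that the nonlinear part of $E_x$ is Lipschitz in a much weaker norm.

Let $X$ range over the vectors $z^l,\sigma(z^l),g^l,p^l$ of both copies, viewed as functions of $w$. Let $X'$ be the derivative of $X$ at $w=0$, and define
$$|w|_x=\max_X\|X'w\|_\infty+\|w\|/\sqrt M .$$

**Proposition 4.** *For regular $x$ and $w,\tilde w\in\mathbb B$, we have $\|X'\|\le\Lambda$ and*
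$$\|E_x(w)-E_x(\tilde w)\|\le\frac\Lambda{\sqrt M}\|w-\tilde w\|,\qquad\|E_x(w)-E_x(\tilde w)-H_x(w-\tilde w)\|\le\frac\Lambda{\sqrt M}|w-\tilde w|_x .$$

*Proof.* Write $u=w-\tilde w$. We show, in the order in which the vectors are computed, that
$$\|X(w)-X(\tilde w)\|\le\Lambda\|u\|,\qquad\|X(w)-X(\tilde w)-X'u\|\le\Lambda|u|_x .\tag{8}$$
Regularity gives $\|X(0)\|_\infty\le\Lambda$. The first bound in (8) then implies $\|X'\|\le\Lambda$ and $\|X(w)\|_\infty\le\Lambda$ on $\mathbb B$. The vectors $z^1$ and $g^L$ are affine in $w$ and satisfy (8). Every other vector arises from one of two operations.

**Entrywise maps.** Let $Y=\psi(X)$, where either $X=z^l$ and $\psi=\sigma$, or $X=(z^l,g^l)$ and $\psi(z,g)=\sigma'(z)g$. The first two derivatives of $\psi$ are bounded by $\Lambda$ on the relevant cube. Let $J_i$ be the mean of $\nabla\psi$ over the segment from $X_i(\tilde w)$ to $X_i(w)$. Then $Y_i(w)-Y_i(\tilde w)=J_i\cdot(X_i(w)-X_i(\tilde w))$, which gives the first bound. Moreover,
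$$\big(Y(w)-Y(\tilde w)-Y'u\big)_i=J_i\cdot\big(X(w)-X(\tilde w)-X'u\big)_i+\big(J_i-\nabla\psi(X_i(0))\big)\cdot(X'u)_i .$$
The vector $(J_i-\nabla\psi(X_i(0)))_i$ has Euclidean norm at most
$$\Lambda\big(\|X(w)-X(0)\|+\|X(\tilde w)-X(0)\|\big)\le\Lambda .$$
So the last terms form a vector of norm at most $\Lambda\|X'u\|_\infty$. This gives the second bound.

**Matrix products.** Let $Y(w)=M^{-1/2}(W+V)X(w)$. Here $W$ is an initial inner weight matrix or its transpose, and $V$ is the corresponding block of $w$. Then
$$Y(w)=\frac{WX(w)}{\sqrt M}+\frac{VX(0)}{\sqrt M}+\frac{V(X(w)-X(0))}{\sqrt M}.$$
The first term inherits (8) by (2). The second is linear in $w$, with norm at most $\Lambda$. The third is $\Lambda/\sqrt M$-Lipschitz on $\mathbb B$ and has derivative zero at $0$. This proves (8).

**Gradients.** The gradient blocks of each copy are
$$\frac{\sigma(z^L)}{\sqrt M},\qquad\frac{p^1x^\top}{\sqrt M},\qquad\frac{p^l\sigma(z^{l-1})^\top}M\quad(l\ge2).$$
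For the first two, the claim follows directly from (8). For the third, write
$$X(w)Y(w)^\top=X(w)Y(0)^\top+X(0)Y(w)^\top-X(0)Y(0)^\top+(X(w)-X(0))(Y(w)-Y(0))^\top .$$
Here $\|X(0)\|,\|Y(0)\|\le\Lambda\sqrt M$. The last term is $\Lambda$-Lipschitz and has derivative zero at $0$. Dividing by $M$ gives both bounds. ∎

**Proposition 5.** *Condition on $\theta_0$ and on regular inputs $x_1,\dots,x_n$. With probability at least $1-2\delta$,*
$$\sup_{w\in\mathbb B}\Big\|\frac1n\sum_j\varepsilon_jE_{x_j}(w)\Big\|\le\frac\Lambda{\sqrt M}\Big(\frac1{\sqrt n}+\frac1{\sqrt M}\Big).$$

*Proof.* The $\varepsilon_j$ are independent, centered and bounded by $2$.

**Linear part.** We have $\|H_{x_j}\|\le\Lambda/\sqrt M$. The first layer acts on the sample only through $\operatorname{span}\{x_1,\dots,x_n\}$. All $H_{x_j}$ are therefore supported on one subspace of dimension at most $2(nM+LM^2)$. By (F2) with $p=\ell$ and Markov's inequality,
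$$\Big\|\frac1n\sum_j\varepsilon_jH_{x_j}\Big\|\le\frac\Lambda{\sqrt{nM}} .$$

**Nonlinear part.** Let $N_j(w)=E_{x_j}(w)-H_{x_j}w$, so that $N_j(0)=0$. Let $|w|_*$ be the maximum of $\|X'w\|_\infty$ over all $X$ and all inputs $x_j$. This is a maximum of at most $8LnM$ absolute linear functionals, each of norm at most $\Lambda$. By (F4), the ball $\mathbb B$ has an $\epsilon$-net in $|\cdot|_*$ of log-cardinality at most $\Lambda/\epsilon^2$.

Take such nets at the scales $\epsilon_k=2^{-k}\epsilon_0$, where $\epsilon_0=\Lambda$ is so large that the first net is $\{0\}$. Stop at the first scale below $M^{-1/2}$. There are at most $\Lambda$ scales.

Let $w^{(k)}$ be a nearest point to $w$ in the $k$-th net. Then
$$|w^{(k)}-w^{(k-1)}|_{x_j}\le3\epsilon_k+2\ell^2/\sqrt M\le\Lambda\epsilon_k .$$
There are at most $\exp(\Lambda/\epsilon_k^2)$ such pairs. Proposition 4, (F3) and a union bound show that, for all of them,
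$$\Big\|\frac1n\sum_j\varepsilon_j\big(N_j(w^{(k)})-N_j(w^{(k-1)})\big)\Big\|\le\frac{\Lambda\epsilon_k}{\sqrt{nM}}\sqrt{\frac\Lambda{\epsilon_k^2}+\Lambda}\le\frac\Lambda{\sqrt{nM}} .$$
By Proposition 4, the step from the last net to $w$ contributes at most $\Lambda/M$. Summing over the scales proves the claim. ∎

### B.6 Combining the Error Bounds

*Proof of Theorem 2.* By Proposition 1, all $x_j$ are regular with probability at least $1-\delta$. We work on this event and on those of Propositions 3 and 5. Since $F_{\theta_0}=0$, Proposition 4 gives
$$|F_{\theta_0+w}(x)-Sw(x)|\le\Lambda/\sqrt M\qquad(x\in\mathcal G,\ w\in\mathbb B).\tag{9}$$

**Step 1: Comparing the trajectories.** Put
$$\Delta_t=w_t-v_t,\qquad\varrho_t=(F_{\theta_t}(x_j))_j-\hat Sw_t,\qquad\xi_t=\frac1n\sum_j\big(F_{\theta_t}(x_j)-y_j\big)E_{x_j}(w_t).$$
Subtracting the two recursions gives
$$\Delta_t=-\alpha\sum_{k<t}(I-\alpha\hat\Sigma)^{t-1-k}\big(\hat S^*\varrho_k+\xi_k\big).$$
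Let $t\le T$, and suppose that $\|\hat\Sigma_\lambda^{1/2}\Delta_k\|\le\sqrt\lambda$ for all $k<t$. Then $\|\Delta_k\|\le1$. Proposition 3 gives $\|w_k\|\le C\log(2/\delta)$, so $w_k\in\mathbb B$ because $n$ is large.

By (9), $\|\varrho_k\|_n\le\Lambda/\sqrt M$. Since $\sqrt\lambda\le\tau_k^{-1/2}$, Proposition 3 also gives $\|F_{\theta_k}-f_\rho\|_n\le\Lambda\tau_k^{-1/2}$. Splitting $y_j=f_\rho(x_j)+\varepsilon_j$ and applying Propositions 4 and 5, we get
$$\|\xi_k\|\le\frac\Lambda{\sqrt M}\big(\tau_k^{-1/2}+n^{-1/2}+M^{-1/2}\big)\le\frac\Lambda{\sqrt M}\tau_k^{-1/2}.$$
It now follows from (7) that
$$\|\Delta_t\|\le\frac{\Lambda\alpha}{\sqrt M}\sum_{k<t}\big(\tau_{t-1-k}^{-1/2}+\tau_k^{-1/2}\big)\le\frac{4\Lambda}{\sqrt{M\lambda}},$$
$$\|\hat\Sigma^{1/2}\Delta_t\|\le\frac{\Lambda\alpha}{\sqrt M}\sum_{k<t}\big(\tau_{t-1-k}^{-1}+\tau_{t-1-k}^{-1/2}\tau_k^{-1/2}\big)\le\frac{2\Lambda(1+\log T)}{\sqrt M}.$$
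Hence $\|\hat\Sigma_\lambda^{1/2}\Delta_t\|\le\Lambda/\sqrt M\le\sqrt\lambda$, with $\Lambda$ independent of $t$. This closes the induction and proves the bound on $\|\theta_t-\theta_0\|$.

**Step 2: The risk.** Proposition 3 bounds the first term in (1). The second term is at most $2\|\hat\Sigma_\lambda^{1/2}\Delta_T\|\le\Lambda/\sqrt M$.

For the third term we use (9) on $\mathcal G$. On $\mathcal G^c$ we have $Sw_T=0$. Moreover, (2) and $\|w_T\|\le\sqrt M$ give $|F_{\theta_T}(x)|\le C\sqrt M\chi(x)$ for all $x$. The set $\mathcal G^c$ thus contributes at most $C\sqrt M\,\nu(\mathcal G^c)^{1/4}\le C/\sqrt M$. ∎

### B.7 Bounding the Width from Below

*Proof of Theorem 3.* Let $N=d-2$, so that $N\ge36M$. Take
$$x=\tfrac1{\sqrt2}\big(z(\omega),\xi\big),\qquad z(\omega)=(\cos\omega,\sin\omega),$$
where $\omega$ is uniform on $[0,2\pi]$ and $\xi$ is independent and uniform on $\mathbb S^{N-1}$.

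**The target.** By the Hermite expansion in Lemma 2, $K=\sum_jk_j\langle x,x'\rangle^j$ with coefficients $k_j\ge0$ that do not depend on $d$. Since $\sigma$ is not constant, $k_p>0$ for some $p\ge1$.

By rotation invariance, $\cos p\omega$ is an eigenfunction of $\mathcal L$. The binomial expansion shows that $K-k_p2^{-p}\cos^p(\omega-\omega')$ is positive semidefinite. The eigenvalue is therefore at least $k_p4^{-p}$. Thus
$$y=f_\rho(x)=c_0\cos p\omega,\qquad c_0=\min\{1,R(k_p4^{-p})^r\},$$
satisfies Assumption 2. Assumption 3 with $b=1$ holds automatically.

**The first layer.** Write $W^1=[U,V]$, where $U$ has two columns. By (F5), with probability at least $1-2e^{-M/2}$, every admissible $W^1$ satisfies
$$\|U\|\le5\sqrt M,\qquad s_{\min}(V)\ge\sqrt N-3\sqrt M\ge\sqrt N/2 .$$
Since $s\ge1$, the output is a continuous function of $W^1x$. It is therefore a continuous function of $Bz(\omega)+Y$, where
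$$B=(VV^\top)^{-1/2}U,\qquad Y=(VV^\top)^{-1/2}V\xi,\qquad\|B\|^2\le100M/N .$$
The vector $Y$ has density proportional to $(1-\|y\|^2)_+^{(N-M-2)/2}$, and $\|Y\|^2\sim\mathrm{Beta}(\frac M2,\frac{N-M}2)$. Its Fisher information matrix for location is $I_0$ times the identity, where
$$I_0=\frac{(N-M-2)^2}M\,\mathbb E\frac{\|Y\|^2}{(1-\|Y\|^2)^2}=\frac{(N-2)(N-M-2)}{N-M-4}\le2N .$$

**The risk.** Let $\bar F(\omega)=\mathbb E_\xi F_\theta(x)$. Differentiating the shifted density and applying the Cauchy–Schwarz inequality gives the Cramér–Rao bound
$$\bar F'(\omega)^2\le I_0\|B\|^2\operatorname{Var}_\xi F_\theta\le200M\operatorname{Var}_\xi F_\theta .$$
Let $t$ be the coefficient of $\cos p\omega$ in the Fourier series of $\bar F$. Then
$$\|F_\theta-f_\rho\|_\nu^2\ge\|\bar F-f_\rho\|_\nu^2+\frac{\|\bar F'\|_\nu^2}{200M}\ge\frac12\Big((t-c_0)^2+\frac{t^2}{200M}\Big)\ge\frac{c_0^2}{402M}.\qquad∎$$

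### B.8 Technical Inequalities

**Lemma 1.**

*(i) For positive operators, $\operatorname{dist}(A,B)^2\le\|A-B\|$. If two kernels have feature maps $\Psi,\Psi'$ into a common space, their distance is at most $\|\Psi-\Psi'\|_\nu$.*

*(ii) We have $\operatorname{dist}(\sum_kA_k,\sum_kB_k)^2\le\sum_k\operatorname{dist}(A_k,B_k)^2$.*

*(iii) For pointwise products of kernels, $\operatorname{dist}_\nu(AG,BG)\le\sup_x\sqrt{G(x,x)}\,\operatorname{dist}_\nu(A,B)$.*

*Proof.* Write $[u]_A=\|A^{1/2}u\|$. For a kernel with feature map $\Psi$, this equals $\|\int u\Psi\,d\nu\|$. Part (i) follows from $|\sqrt a-\sqrt b|^2\le|a-b|$ and the Cauchy–Schwarz inequality. Part (ii) is the reverse triangle inequality in $\ell^2$.

For (iii), write $G(x,x')=\sum_kc_k(x)c_k(x')$. Then $[u]_{AG}^2=\sum_k[uc_k]_A^2$, and so
$$\big|[u]_{AG}-[u]_{BG}\big|^2\le\operatorname{dist}_\nu(A,B)^2\sum_k\|uc_k\|_\nu^2\le\operatorname{dist}_\nu(A,B)^2\,\sup_xG(x,x)\,\|u\|_\nu^2 .\qquad∎$$

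**Lemma 2.** *Let $\psi'$ and $\psi''$ be bounded. Let the kernel $A$ have a finite-dimensional feature map $h$, and let the kernel $B$ satisfy $B(x,x)=q>0$ for all $x$. With $\Delta=\big\|\,\|h\|-\sqrt q\,\big\|_\nu$,*
$$\operatorname{dist}_\nu(\Gamma_\psi A,\Gamma_\psi B)\le C_{\psi,q}\big(\operatorname{dist}_\nu(A,B)+\Delta\big).$$

*Proof.* Rescale $h(x)$ to length $\sqrt q$, choosing a fixed direction where $h(x)=0$. Call the resulting kernel $\tilde A$. The kernel $\Gamma_\psi A$ has the feature map $x\mapsto\psi(\langle\cdot,h(x)\rangle)$ into Gaussian $L^2$. Lemma 1(i) therefore gives
$$\operatorname{dist}_\nu(A,\tilde A)\le\Delta,\qquad\operatorname{dist}_\nu(\Gamma_\psi A,\Gamma_\psi\tilde A)\le\|\psi'\|_\infty\Delta .$$
Let $c_p$ be the coefficients of $\psi(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. Then $\Gamma_\psi B=\sum_pc_p^2(B/q)^p$, and likewise for $\tilde A$ (Daniely et al., 2016). Also,
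$$\sum_pp^2c_p^2\le q\|\psi'\|_\infty^2+q^2\|\psi''\|_\infty^2 .$$
Exchanging one factor at a time, Lemma 1(iii) gives
$$\operatorname{dist}_\nu\big((\tilde A/q)^p,(B/q)^p\big)\le p\operatorname{dist}_\nu(\tilde A,B)/\sqrt q .$$
Summing with Lemma 1(ii) proves the claim. ∎

**Lemma 3.** *If $\operatorname{dist}(A,B)\le\eta$, then $B+\mu\preceq(1+\eta/\sqrt\mu)^2(A+\mu)$ for all $\mu>0$. If moreover $\|A\|,\|B\|\le\kappa^2$, $\eta\le1/2$ and $\gamma\ge1/2$, then*
$$\|A^\gamma-B^\gamma\|\le C_{\kappa,\gamma}\,\eta\log(1/\eta).$$

*Proof.* By Lemma 1(ii), $\operatorname{dist}(A+\mu,B+\mu)\le\eta$. Since $\|u\|\le\|(A+\mu)^{1/2}u\|/\sqrt\mu$, the first claim follows.

Next, $\|A-B\|\le2\kappa\eta$, so (F6) settles the case $\gamma\ge1$. Inverting the first claim in both directions, and using the resolvent identity, gives
$$\|(B+\mu)^{-1}-(A+\mu)^{-1}\|\le\min\{\mu^{-1},\ 2\eta\mu^{-3/2},\ 2\kappa\eta\mu^{-2}\}.$$
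For $\gamma\in[1/2,1)$, insert these three bounds on $(0,\eta^2)$, $(\eta^2,1)$ and $(1,\infty)$, respectively, into
$$A^\gamma-B^\gamma=\frac{\sin\pi\gamma}\pi\int_0^\infty\mu^\gamma\big((B+\mu)^{-1}-(A+\mu)^{-1}\big)\,d\mu .\qquad∎$$

**Lemma 4.** *Suppose that*
$$\|(A+\mu)^{-1/2}(B-A)(A+\mu)^{-1/2}\|\le\eta/\sqrt\mu$$
*for $\mu=\eta^2,2\eta^2,4\eta^2,\dots$, up to the first value that is at least $\|A\|$. Then $\operatorname{dist}(A,B)\le3\eta$.*

*Proof.* For a unit vector $u$, put $a_1=\langle u,Au\rangle$ and $a_2=\langle u,Bu\rangle$. Take the smallest listed $\mu\ge a_1$. Then $|a_2-a_1|\le2\eta\sqrt\mu$. If $\mu=\eta^2$, this gives $|\sqrt{a_2}-\sqrt{a_1}|\le\sqrt2\,\eta$. Otherwise $\mu<2a_1$, and
$$|\sqrt{a_2}-\sqrt{a_1}|\le|a_2-a_1|/\sqrt{a_1}\le2\sqrt2\,\eta .\qquad∎$$

### B.9 Concentration Inequalities

In this section $t=\log(2M/\delta)$ and $C$ is universal.

**Lemma 5.** *Let $A_1,\dots,A_M$ be i.i.d. positive operators with $\mathbb E\exp(\operatorname{tr}A_1/B)\le2$. With probability at least $1-\delta$,*
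$$\operatorname{dist}\Big(\frac1M\sum_iA_i,\ \mathbb EA_1\Big)\le Ct\sqrt{B/M}.$$

*Proof.* Replace $A_i$ by zero whenever its trace exceeds $B'=CBt$. With probability at least $1-\delta/2$, no term changes. The mean changes by at most $B/M$ in norm, and hence by at most $\sqrt{B/M}$ in distance. Call the new mean $A$.

For $\mu\ge B'/M$, the operators $X_i=(A+\mu)^{-1/2}(A_i-A)(A+\mu)^{-1/2}$ satisfy
$$\|X_i\|\le B'/\mu,\qquad\mathbb EX_i^2\preceq(B'/\mu)\,A(A+\mu)^{-1}.$$
Thus (F1) applies with $v=B'/\mu$ and $D=M$. A union bound over $O(\log2M)$ values of $\mu$ gives the hypothesis of Lemma 4 with $\eta=C\sqrt{B't/M}$. ∎

The last lemma is a chaos bound of the type studied by Krahmer et al. (2014). We prove it by iterating the matrix Khintchine inequality, as in Haagerup and Pisier (1993).

**Lemma 6.** *Let $D(x)\in\mathbb R^{M\times P}$ satisfy $\int\|D\|^2d\nu\le\eta^2$, and let $a\sim N(0,I_M)$. With probability at least $1-\delta$, the kernels $\langle D(x)^\top a,D(x')^\top a\rangle$ and $\langle D(x),D(x')\rangle_{HS}$ are within distance $Ct\eta$.*

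*Proof.* Define $V_i:\mathbb R^P\to L^2(\nu)$ by $(V_iw)(x)=(D(x)w)_i$, and put $V(c)=\sum_ic_iV_i$. The two integral operators are $V(a)V(a)^*$ and $\mathcal T=\sum_iV_iV_i^*$. By assumption,
$$\Big\|\sum_iV_i^*V_i\Big\|\le\eta^2,\qquad\|V(c)\|_{HS}\le\eta\|c\|,\qquad\operatorname{tr}\mathcal T\le M\eta^2 .$$

**Reduction to finite dimension.** Let $\Pi$ be the spectral projection of $\mathcal T$ onto the eigenvalues above $\eta^2/M$. Its rank is at most $M^2$. By the Cauchy–Schwarz inequality, $\|V(a)^*(I-\Pi)\|\le\|a\|\eta/\sqrt M$. By (F5), replacing each $V_i$ by $\Pi V_i$ therefore changes the distance by at most $Ct\eta$, outside probability $\delta/2$. We make this replacement, which preserves the three bounds above.

**Decoupling.** Fix $\mu\ge\eta^2$. Put $\epsilon=\eta/\sqrt\mu\le1$, $A_i=(\mathcal T+\mu)^{-1/2}V_i$ and $A(c)=\sum_ic_iA_i$. Then
$$\Big\|\sum_iA_iA_i^*\Big\|\le1,\qquad\Big\|\sum_iA_i^*A_i\Big\|\le\epsilon^2,\qquad\|A(c)\|_{HS}\le\epsilon\|c\| .$$
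Let $a'$ be an independent copy of $a$. Jensen's inequality and a rotation of $(a,a')$ by $45^\circ$ give
$$\mathbb E\big\|A(a)A(a)^*-\mathbb EA(a)A(a)^*\big\|^p\le2^p\,\mathbb E\Big\|\sum_{i,k}a_ia'_kA_iA_k^*\Big\|^p .$$
Apply (F2) to $a$ and then to $a'$, with $p=Ct$. This bounds the $p$-th root of the right side by $Ct$ times the largest norm among four arrangements of the blocks $A_iA_k^*$.

**The four arrangements.** Placed in a single row or a single column, the blocks have squared norm
$$\Big\|\sum_iA_i\Big(\sum_kA_k^*A_k\Big)A_i^*\Big\|\le\epsilon^2 .$$
With row index $i$ and column index $k$, they have norm $\|\sum_iA_i^*A_i\|\le\epsilon^2$. With row index $k$ and column index $i$, we test against block vectors $(u_k)$ and $(v_i)$. In coordinates,
$$\sum_{i,k}\langle u_k,A_iA_k^*v_i\rangle=\sum_{\beta,\gamma,j}\Big(\sum_iv_{i\gamma}(A_i)_{\beta j}\Big)\Big(\sum_ku_{k\beta}(A_k)_{\gamma j}\Big).$$
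By the Cauchy–Schwarz inequality and the bound on $\|A(c)\|_{HS}$, this is at most $\epsilon^2\|u\|\|v\|$.

All four norms are thus at most $\epsilon$. Markov's inequality and a union bound over $O(\log2M)$ values of $\mu$ give the hypothesis of Lemma 4 with $Ct\eta$ in place of $\eta$. ∎
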